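# Two-Server PIR with Independent Queries: A Sharp Tradeoff for Linear Schemes That Lift to Characteristic Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami, Wan, Sun, Ji and Caire built coded caching schemes with private demands and caches from two-server private information retrieval (PIR) with uniform demand and independent queries (UDIQ). They obtained such PIR schemes from the Maddah-Ali–Niesen (MAN) caching scheme, with a total download of about twice their lower bound. We ask whether the MAN scheme is the best possible choice, and what independent queries cost exactly.

We study *liftable* linear schemes, whose query distribution and packet counts can also be realized over the complex numbers. This class contains every linear construction that works, with fixed parameters, in infinitely many characteristics. For $N$ files and any subpacketization, we prove that the two download costs of such a scheme satisfy
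$$R_1+R_2+\Big(1+\frac{2}{\sqrt N}\Big)R_1R_2\ge N .$$
For every square $N$ we construct $\sqrt N+1$ schemes, over suitable finite fields, that meet this bound with equality. Apart from the two trivial endpoints, they are strictly better than the MAN-based schemes. In particular, the minimum total download of liftable linear schemes is exactly $2N/(\sqrt N+2)$ when $N$ is an even square, and it is attained with fewer than $2^{\sqrt N}$ packets per file.

For coded caching with private demands and caches and at least two users, it follows that the virtual users scheme, at a corner point with memory $M>0$, is optimal among liftable linear schemes within a factor of $1+1/M+2/\sqrt N$. We also extend the converse to correlated queries.

## I. Introduction

In coded caching [2], a server with $N$ files serves $K$ users over a shared link. Each user fills a cache of $M$ files before the demands are known, and one coded broadcast then satisfies all demands. The broadcast of the MAN scheme tells each user what the others have requested. This has led to a line of work on private coded caching.

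### A. Coded caching with private demands and caches

Demand privacy was formulated by Wan and Caire [3]. It can be achieved with virtual users [3], [4] or with privacy keys [5]; see [6], [7] for further bounds. These works do not require the caches to remain secret after the delivery.

Gholami *et al.* [1] added that requirement and showed that the virtual users scheme meets it. They also connected the problem to two-server PIR, with one answer playing the role of a cache and the other that of a broadcast. The cache remains private if the two queries are independent when the demand is uniform. This is the UDIQ condition.

From the MAN scheme with $N$ users, they obtained UDIQ schemes with total download about $2\sqrt N$ and subpacketization $2^{\Theta(\sqrt N\log N)}$. They stated the lower bound $N/(\sqrt N+1)$ for uniformly distributed queries. For $N=4$ they gave a separate scheme with total download $2$, where the MAN scheme needs $5/2$.

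We ask whether this last scheme is an isolated exception, and what the true tradeoff is. We show that its cost pair belongs to an infinite family that is exactly optimal among liftable linear schemes.

### B. Brief review of related results

PIR was introduced in [8]. Without the UDIQ condition, two servers need a total download of less than two files [9]. For one-bit files, the total communication can be subpolynomial [10] and even quasi-polylogarithmic [11]. All these schemes use strongly correlated queries. Independent queries whose sum in a group is the demand appear, for one-bit files, in the generalized addressing function of communication complexity [12].

Our converse is related to the colored Sylvester–Gallai theorem of Edelstein and Kelly [13]. The method of rescaling a configuration and then comparing traces is due to [14], and was extended to subspaces in [15], [16]. The subspace theorems there concern spaces of one common dimension with trivial pairwise intersections, and do not give the tradeoff needed here. Our scaling lemma is a form of the Kempf–Ness theorem [17] (see also [18]), which we prove for completeness.

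Our construction combines two classical objects: the shift-and-phase basis of a matrix algebra [19], and the anticommutation relations of the exterior algebra. Alternating signs were used earlier in MAN-type multicast messages in [20].

### C. Contributions

- For square $N$, we construct new UDIQ schemes over any field with a primitive $\sqrt N$-th root of unity (Theorem 1).
- For every $N$, we prove a converse for liftable linear schemes with arbitrary subpacketization, query distributions and answer lengths (Theorem 2). All the schemes of Theorem 1 meet it with equality. Within this class, the minimum total download is thus determined exactly for even squares, and to within two files for all $N$ (Corollary 1).
- For coded caching with private demands and caches, we derive a converse for liftable linear schemes, and a new scheme for square $N$ (Theorem 3).
- We extend the PIR converse to correlated queries (Theorem 4).

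We do not prove these converses for nonlinear schemes, or for linear schemes whose parameters are attainable only in finitely many characteristics.

### D. Paper organization

Section II gives the models and Section III the main results. Section IV treats correlated queries, and Section V concludes. The converse is proved in the appendices.

### E. Notation convention

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, and $\mathbb Z_s$ for the integers modulo $s$. The conjugate transpose of $Y$ is $Y^*$. We set $\binom rt=0$ for $t\notin[0:r]$.

## II. System Model

### A. Two-server PIR under the UDIQ condition

Two servers store files $W_1,\dots,W_N$, each consisting of $F$ symbols of a field $\mathbb F$. We call $F$ the subpacketization and write $\mathbf W\in\mathbb F^{NF}$ for the library. In applications, $\mathbb F$ is finite and $\mathbf W$ is uniform.

A user with demand $d\in[N]$ sends a query $Q_i$ to server $i\in\{1,2\}$. The triple $(d,Q_1,Q_2)$ takes finitely many values and is independent of $\mathbf W$. Privacy requires
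$$I(d;Q_1)=I(d;Q_2)=0. \tag{1}$$

**Definition 1** (UDIQ condition [1]). The demand $d$ is uniform on $[N]$, and $I(Q_1;Q_2)=0$.

As in the proofs and examples of [1], this mutual information is computed with $d$ random. Thus $d$, $Q_1$ and $Q_2$ are pairwise independent.

In a *linear* scheme, server $i$ answers the query $q$ with $\mathbf G_i(q)\mathbf W$, where the matrix $\mathbf G_i(q)$ has $\ell_i(q)$ rows. For each triple $(n,q_1,q_2)$ of positive probability, there must be matrices $\mathbf D_1,\mathbf D_2$ such that
$$W_n=\mathbf D_1\mathbf G_1(q_1)\mathbf W+\mathbf D_2\mathbf G_2(q_2)\mathbf W\quad\text{for all }\mathbf W. \tag{2}$$
The download costs are $R_i=\mathbb E[\ell_i(Q_i)]/F$, and the total download is $R_D=R_1+R_2$.

**Definition 2** (Liftable scheme). The *profile* of a linear scheme consists of $N$, $F$, the law of $(d,Q_1,Q_2)$, and the functions $\ell_1,\ell_2$. The scheme is *liftable* if some linear scheme over $\mathbb C$ has the same profile.

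**Remark 1.** For a fixed profile, (2) is a finite system of polynomial equations over $\mathbb Z$ in the entries of the encoding and decoding matrices. Suppose it has no complex solution. By the Nullstellensatz, the ideal it generates over $\mathbb Z$ contains a nonzero integer, so solutions exist only in characteristics dividing that integer. Hence a scheme is liftable whenever its profile is realizable in infinitely many characteristics.

Let $R_D^\star$ be the infimum of $R_D$ over liftable linear UDIQ schemes over finite fields.

### B. Coded caching with private demands and caches

We use the linear version of the model of [1]. The cache $Z_k$ of user $k\in[K]$ consists of metadata $\mathscr M_k$ and linear combinations of the library symbols, with coefficients determined by $\mathscr M_k$. The demands $\mathbf d=(d_1,\dots,d_K)$ are i.i.d. uniform and independent of the metadata. The broadcast $X$ consists of a header $\mathscr H$ and linear combinations with coefficients determined by $\mathscr H$. The tuple $(\mathbf d,\mathscr M_1,\dots,\mathscr M_K,\mathscr H)$ takes finitely many values and is independent of $\mathbf W$.

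User $k$ must recover $W_{d_k}$ from $(d_k,Z_k,X)$, as in (2). Demand privacy and cache privacy require
$$I(\mathbf d;X\mid d_k,Z_k)=I(\mathscr M_1,\dots,\mathscr M_K;X\mid d_k,Z_k)=0,\qquad k\in[K]. \tag{3}$$
On average, each cache holds at most $MF$ symbols and the broadcast has $RF$ symbols. Metadata and headers are not counted. Liftability is defined as in Definition 2, with the metadata and the header in place of the queries.

### C. Review of the existing schemes

The MAN-based UDIQ schemes of [1] achieve
$$(R_1,R_2)=\Big(t,\frac{N-t}{t+1}\Big),\qquad F=\binom Nt,\qquad t\in[0:N]. \tag{4}$$
These points lie on the curve $R_1+R_2+R_1R_2=N$, and their convex combinations lie on or above it.

The virtual users scheme [4] satisfies (3), as shown in [1]. At its corner points $M=t/K$, $t\in[0:NK]$, it has load
$$\frac{NK-t}{t+1}=\frac{N-M}{M+1/K} \tag{5}$$
before redundant messages are removed. In this form both schemes are liftable, since XOR can be replaced by addition in any field.

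## III. Main Results

### A. New construction of two-server PIR schemes

**Theorem 1.** *Let $N=s^2$, and let $\mathbb F$ contain an element $\zeta$ of multiplicative order $s$. For every $t\in[0:s]$ there is a liftable linear UDIQ scheme over $\mathbb F$ with*
$$(R_1,R_2)=\Big(\frac{st}{s-t+1},\ \frac{s(s-t)}{t+1}\Big),\qquad F=\binom st. \tag{6}$$

The idea is to describe the demanded file by a product of two matrices and to give one factor to each server. The following lemma turns such a product into a sum of two contributions.

For an ordered set $\mathcal R$ of size $r$, let $\Lambda^t$ be the $\mathbb F$-vector space with basis $\{e_{\mathcal T}:\mathcal T\subseteq\mathcal R,\ |\mathcal T|=t\}$.

**Lemma 1.** *Let $\widehat W_{xy}\in\Lambda^t$ for $x\in\mathcal X$, $y\in\mathcal Y$, and let $P\in\mathbb F^{\mathcal X\times\mathcal R}$ and $P'\in\mathbb F^{\mathcal R\times\mathcal Y}$. A user who knows $P$ and $P'$ can linearly recover*
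$$\sum_{x,y}(PP')_{xy}\widehat W_{xy}$$
*from two linear functions of $\widehat W$. The first depends only on $P$ and has $|\mathcal Y|\binom r{t-1}$ symbols. The second depends only on $P'$ and has $|\mathcal X|\binom r{t+1}$ symbols.*

*Proof.* For $l\in\mathcal R$, put $\sigma(l,\mathcal T)=(-1)^{|\{m\in\mathcal T:\,m<l\}|}$. Define linear maps by
$$\varepsilon_l e_{\mathcal T}=\sigma(l,\mathcal T)\,e_{\mathcal T\cup\{l\}}\ \text{ if } l\notin\mathcal T,\qquad \iota_l e_{\mathcal T}=\sigma(l,\mathcal T)\,e_{\mathcal T\setminus\{l\}}\ \text{ if } l\in\mathcal T,$$
with value zero in the other cases. They satisfy the standard relations
$$\iota_l\varepsilon_m+\varepsilon_m\iota_l=\mathbb 1\{l=m\}\cdot\mathrm{id}. \tag{7}$$
Indeed, for $l=m$, one term fixes $e_{\mathcal T}$ and the other kills it. For $l\ne m$, both terms kill $e_{\mathcal T}$ unless $l\in\mathcal T$ and $m\notin\mathcal T$. In that case they give the same basis vector with opposite signs.

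Set $\alpha_x=\sum_lP_{xl}\,\iota_l$ and $\beta_y=\sum_mP'_{my}\,\varepsilon_m$. By (7), $\alpha_x\beta_y+\beta_y\alpha_x=(PP')_{xy}\cdot\mathrm{id}$. The two functions are
$$A_y=\sum_x\alpha_x\widehat W_{xy}\in\Lambda^{t-1}\quad(y\in\mathcal Y),\qquad B_x=\sum_y\beta_y\widehat W_{xy}\in\Lambda^{t+1}\quad(x\in\mathcal X).$$
The user computes
$$\sum_y\beta_yA_y+\sum_x\alpha_xB_x=\sum_{x,y}(PP')_{xy}\widehat W_{xy}.\qquad\blacksquare$$

*Proof of Theorem 1.* Take $\mathcal X=\mathcal Y=\mathcal R=\mathbb Z_s$. Index the files by $\mathbb Z_s^2$ and view each file as an element of $\Lambda^t$.

*Precoding.* For $(u,v)\in\mathbb Z_s^2$, define the $s\times s$ matrix $\rho(u,v)_{xy}=\zeta^{vy}\,\mathbb 1\{x=y+u\}$. Direct multiplication gives
$$\rho(u,v)\rho(u',v')=\zeta^{vu'}\rho(u+u',v+v'). \tag{8}$$
Since $\zeta$ has order $s$, the integer $s$ is invertible in $\mathbb F$. Put $\widehat W_{xy}=s^{-1}\sum_{v}\zeta^{-vy}W_{(x-y,v)}$. Fourier inversion gives
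$$\sum_{x,y}\rho(n)_{xy}\widehat W_{xy}=W_n,\qquad n\in\mathbb Z_s^2. \tag{9}$$

*Queries.* The user draws $Q_1$ uniformly from $\mathbb Z_s^2$, independently of $d$, and sets $Q_2=d-Q_1$. Then $d,Q_1,Q_2$ are pairwise independent.

*Answers and decoding.* The servers return the two functions of Lemma 1, with $P=\rho(Q_1)$ and $P'=\rho(Q_2)$. By (8) and (9), the user obtains $W_d$ multiplied by a known power of $\zeta$.

*Performance.* The costs are $s\binom s{t-1}/\binom st$ and $s\binom s{t+1}/\binom st$, which gives (6). The construction also works over $\mathbb C$, so the scheme is liftable. $\blacksquare$

**Example 1** ($N=4$, $t=1$). Write $\widehat W_{xy}=(w_{xy},w'_{xy})$, and suppose that $Q_1=(0,0)$ and $d=Q_2=(1,0)$. Server 1 sends $A_y=w_{0y}+w'_{1y}$ for $y=0,1$. Server 2 sends $B_x=w'_{x1}-w_{x0}$ for $x=0,1$. The user computes
$$(A_1-B_1,\ A_0+B_0)=(w_{01}+w_{10},\ w'_{01}+w'_{10})=W_{(1,0)}.$$
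The cost pair is $(1,1)$, as for the four-file scheme of [1].

**Remark 2.** Up to signs and zero symbols, the MAN-based scheme is Lemma 1 for a $1\times N$ array with $r=N$, where $P$ is a unit row vector and $P'$ is a permutation matrix. Identity (8) allows a square array with $r=\sqrt N$. This reduces both the download and the subpacketization.

### B. Converse bound and optimal download cost

**Theorem 2.** *For every $N$, every liftable linear UDIQ scheme satisfies*
$$R_1+R_2+\Big(1+\frac2{\sqrt N}\Big)R_1R_2\ge N, \tag{10}$$
*or equivalently $(N-R_1)(N-R_2)\le(\sqrt N+1)^2R_1R_2$. All the schemes of Theorem 1 satisfy (10) with equality.*

*Proof.* The inequality is the case $\lambda=1$ of Theorem 4, which is proved in Appendix B. The points (6) with $t=0$ and $t=s$ are $(0,N)$ and $(N,0)$. For $0<t<s$,
$$\frac{N-R_1}{R_1}=\frac{(s+1)(s-t)}{t},\qquad \frac{N-R_2}{R_2}=\frac{(s+1)t}{s-t},$$
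and the product of these ratios is $(s+1)^2$. $\blacksquare$

**Corollary 1.** *The minimum total download of liftable linear UDIQ schemes satisfies*
$$R_D^\star=\frac{2N}{\sqrt N+2}\qquad\text{if $N$ is an even square.}$$
*For every $N$, the difference $R_D^\star-2N/(\sqrt N+2)$ lies in $[0,2)$. For odd squares it is less than $4/\sqrt N$.*

*Proof.* Write $s=\sqrt N$, which need not be an integer. Since $R_1R_2\le R_D^2/4$, (10) gives $R_D+(1+2/s)R_D^2/4\ge s^2$. The left side is increasing in $R_D$ and equals $s^2$ at $R_D=2s^2/(s+2)$. This proves the lower bound.

If $s$ is an even integer, (6) with $t=s/2$ attains the bound. If $s$ is an odd integer, $t=(s-1)/2$ exceeds it by $4s/((s+2)(s+3))<4/s$.

For general $N$, use (4) with $t+1=k=\lceil\sqrt{N+1}\rceil$. The total download is
$$2\sqrt{N+1}-2+\frac{(k-\sqrt{N+1})^2}{k}\le 2s-2+\frac2s .$$
The lower bound equals $2s-4+8/(s+2)$, and $2/s<8/(s+2)$. $\blacksquare$

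**Remark 3** (Comparison to the MAN-based schemes). For $0<t<s$, the point (6) satisfies $R_1+R_2+R_1R_2<N$. It therefore lies strictly below the convex envelope of (4). Table I compares the schemes of least total download in the two families.

| $N$ | Lower bound in [1] | $R_D$ of (4) | $F$ of (4) | $R_D$ of (6) $=R_D^\star$ | $F$ of (6) |
|---|---|---|---|---|---|
| 16 | 3.20 | 6.25 | 560 | 5.33 | 6 |
| 36 | 5.14 | 10.17 | $3.8\times10^5$ | 9.00 | 20 |
| 100 | 9.09 | 18.10 | $1.9\times10^{12}$ | 16.67 | 252 |

*Table I. Total download and subpacketization.*

### C. Coded caching with private demands and caches

**Theorem 3.** *Consider coded caching with private demands and caches for $K\ge2$ users.*

1. *Every liftable linear scheme satisfies*
$$R\ge\frac{N-M}{1+(1+2/\sqrt N)M}. \tag{11}$$
2. *Let $N=s^2$, and let $\mathbb F$ be a finite field with an element of multiplicative order $s$. For every $t\in[0:Ks]$ there is a liftable linear scheme over $\mathbb F$ with*
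$$(M,R)=\Big(\frac{st}{Ks-t+1},\ \frac{s(Ks-t)}{t+1}\Big),\qquad F=\binom{Ks}{t}. \tag{12}$$

*Proof.* 1) Let $T=(d_1,\mathscr M_1)$. The cache $Z_1$ contains $\mathscr M_1$ and is a function of $(\mathscr M_1,\mathbf W)$. The library is independent of the demands, metadata and header. Hence the conditional law of these variables given $(d_1,Z_1)$ equals their conditional law given $T$. Since $\mathscr H$ is part of $X$, (3) implies
$$I(d_2;\mathscr H\mid T)=I(\mathscr M_2;\mathscr H\mid T)=0 .$$
Moreover, $d_2$ is uniform and independent of $(\mathscr M_2,T)$.

For each value of $T$, the cache of user 2 and the broadcast therefore form a liftable linear UDIQ scheme, with $Q_1=\mathscr M_2$ and $Q_2=\mathscr H$. Let $(M_T,R_T)$ be its cost pair, and let $f(M)$ be the right side of (11). Theorem 2 gives $R_T\ge f(M_T)$. Since $f$ is convex and decreasing on $[0,\infty)$,
$$R=\mathbb E[R_T]\ge f(\mathbb E[M_T])\ge f(M).$$

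2\) Use Lemma 1 with $\mathcal X=\mathcal Y=\mathbb Z_s$ and $\mathcal R=[K]\times\mathbb Z_s$, and precode the files as in (9).

*Placement.* The $\mathscr M_k$ are independent and uniform on $\mathbb Z_s^2$. Let $P_k$ be the $s\times Ks$ matrix whose $k$-th block is $\rho(\mathscr M_k)$ and whose other blocks are zero. User $k$ caches the first function of Lemma 1 for $P_k$.

*Delivery.* The header is $\mathscr H=(d_k-\mathscr M_k)_{k\in[K]}$. Let $P'$ be the $Ks\times s$ matrix whose $k$-th block is $\rho(d_k-\mathscr M_k)$. The server broadcasts the second function of Lemma 1 for $P'$. By (8), $P_kP'$ is a nonzero multiple of $\rho(d_k)$, so user $k$ decodes its file. Counting symbols gives (12), and the construction also works over $\mathbb C$.

*Privacy.* The view of user $k$ is a function of $(d_k,\mathscr M_k,\mathbf W,(d_j-\mathscr M_j)_{j\ne k})$. This tuple is independent of $(d_j)_{j\ne k}$ because the metadata are uniform. It is independent of $(\mathscr M_j)_{j\ne k}$ because the demands are uniform. Hence (3) holds. $\blacksquare$

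Dividing (5) by the right side of (11) gives the following.

**Corollary 2.** *For every $K\ge2$ and every corner point with $0<M<N$, the virtual users scheme is optimal among liftable linear schemes with private demands and caches, within a factor of $1+1/M+2/\sqrt N$.*

The factor tends to one as $M$ grows, uniformly in $K$. Within this class, two users with private caches thus need asymptotically the same load as arbitrarily many.

**Remark 4** (Comparison to the virtual users scheme). The points (12) satisfy $MR<N$. They therefore meet (11) asymptotically when $M\to\infty$ and $M/N\to0$, with subpacketization at most $2^{K\sqrt N}$.

They can also have strictly smaller load than the virtual users scheme. For $N=4$, $K=2$ and $t=2$, (12) gives $M=R=4/3$ with $F=6$. With redundant messages removed as in [1], the virtual users scheme has corner points $(1,13/7)$ and $(3/2,69/56)$. Its load at $M=4/3$ is $121/84>4/3$.

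## IV. Two-Server PIR with Correlated Queries

Dependence between the queries corresponds to leakage of cache information [1]. We measure it by
$$\lambda=\max_{q_1,q_2}\frac{\Pr(Q_1=q_1,Q_2=q_2)}{\Pr(Q_1=q_1)\Pr(Q_2=q_2)},$$
where the maximum is over queries of positive probability. Thus $\log_2\lambda$ is a worst-case version of $I(Q_1;Q_2)$, and $\lambda=1$ exactly when the queries are independent.

**Theorem 4.** *Every liftable linear two-server PIR scheme with uniform demand satisfies*
$$R_1+R_2+\Big(\lambda+2\sqrt{\lambda/N}\Big)R_1R_2\ge N. \tag{13}$$

The proof is given in Appendix B. The order of this bound is familiar from the sampling argument of Katz and Trevisan [21]. Our contribution is the exact inequality, which can be tight for $\lambda>1$ as well.

**Example 2** ($N=6$). For $R_1=R_2=1$, (13) requires $\lambda\ge8/3$. The following signed version of the scheme of [8] attains this value in any characteristic other than two.

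A query is a pair $\{z,-z\}$ with $z\in\{\pm1\}^6$. The answer is $\sum_nz_nW_n$ for a fixed representative $z$ of the pair. The user draws $Q_1$ uniformly from the $16$ pairs with an even number of minus signs, and flips coordinate $d$ to obtain $Q_2$. For each $d$, this makes $Q_2$ uniform on the other $16$ pairs, so (1) holds. The sum or the difference of the answers is $\pm2W_d$. There are $96$ equally likely values of $(Q_1,Q_2)$, so $\lambda=256/96=8/3$.

## V. Conclusion

We determined the exact total download of two-server PIR with independent queries, for liftable linear schemes and even square $N$. The optimum is smaller than the cost of the MAN-based scheme and is attained with far fewer packets. The same converse shows that, among liftable linear schemes, the virtual users scheme is asymptotically optimal for private demands and caches as the memory grows.

Two questions remain. The first is the exact value of $R_D^\star$ when $N$ is not an even square. The second is whether (10) holds for all linear schemes in small characteristic, or for nonlinear schemes. Our proof uses the positivity of Hermitian forms and does not settle this.

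## Appendix A: Two Lemmas on Complex Subspaces

The first lemma puts a quotient of any weighted family of subspaces in isotropic position.

**Lemma 2.** *Let $(S_i)$ be a finite family of subspaces of $\mathbb C^D$, $D\ge1$, with weights $\omega_i>0$. There are $h\ge1$ and a linear surjection $\pi:\mathbb C^D\to\mathbb C^h$ such that the orthogonal projections $\Pi_i$ onto the spaces $\pi(S_i)$ satisfy*
$$\sum_i\omega_i\Pi_i=\tau I,\qquad 0\le\tau\le\frac1D\sum_i\omega_i\dim S_i .$$

*Proof.* Define the slope of a linear surjection $\pi:\mathbb C^D\to\mathbb C^h$, $h\ge1$, as $h^{-1}\sum_i\omega_i\dim\pi(S_i)$. There are finitely many possible slopes. Choose $\pi_0$ with the least slope $\tau$ and, subject to this, the least $h$. Comparison with the identity map gives the bound on $\tau$.

Let $m_i=\dim\pi_0(S_i)$, and let the columns of $T_i$ be a basis of $\pi_0(S_i)$. Indices with $m_i=0$ may be ignored. We have $\sum_i\omega_im_i=\tau h$. By the choice of $\pi_0$, there is $\delta>0$ such that
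$$\sum_i\omega_i\operatorname{rank}(Y'T_i)\ge\tau j+\delta \tag{14}$$
for every $j\times h$ matrix $Y'$ of rank $j$ with $1\le j<h$.

On positive definite $h\times h$ matrices of determinant one, define
$$\Phi(G)=\sum_i\omega_i\ln\det(T_i^*GT_i).$$
We show that $\Phi$ attains its infimum. Take a minimizing sequence
$$G_p=Y_p^*\operatorname{diag}(e^{\theta_{p,1}},\dots,e^{\theta_{p,h}})Y_p,$$
where $Y_p$ is unitary, $\theta_{p,1}\ge\dots\ge\theta_{p,h}$, and $\sum_j\theta_{p,j}=0$. After passing to a subsequence, $Y_p$ converges to a unitary matrix $Y$.

For each $i$, scan the rows of $YT_i$ from the top and keep every row that is outside the span of the earlier ones. The resulting set $\mathcal J_i$ of $m_i$ rows has a nonzero minor. Also, $|\mathcal J_i\cap[j]|$ is the rank of the first $j$ rows of $YT_i$. By the Cauchy–Binet formula,
$$\det(T_i^*G_pT_i)\ge\exp\Big(\sum_{j\in\mathcal J_i}\theta_{p,j}\Big)\,\big|\det(Y_pT_i)_{\mathcal J_i}\big|^2 ,$$
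and the last factor has a positive limit. Summation by parts and (14) give, for some constant $C$ and all large $p$,
$$\Phi(G_p)+C\ \ge\ \sum_{j<h}(\theta_{p,j}-\theta_{p,j+1})(\tau j+\delta)+\tau h\,\theta_{p,h}\ =\ \delta(\theta_{p,1}-\theta_{p,h}).$$
Since $\Phi(G_p)$ is bounded above, the $\theta_{p,j}$ are bounded. A subsequence of $(G_p)$ therefore converges to a minimizer $G=g^*g$.

Put $\pi=g\pi_0$, so that $\Pi_i=gT_i(T_i^*GT_i)^{-1}T_i^*g^*$. For every traceless Hermitian $H$, minimality gives
$$0=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Phi(g^*e^{\epsilon H}g)=\sum_i\omega_i\operatorname{tr}(\Pi_iH).$$
Hence $\sum_i\omega_i\Pi_i$ is a scalar matrix. Its trace is $\tau h$, so the scalar is $\tau$. $\blacksquare$

The second lemma shows that decodability forces the three subspaces involved to be far from mutually orthogonal.

**Lemma 3.** *Let $\mathsf A,\mathsf B,\mathsf C$ be the orthogonal projections onto subspaces $U,V,E$ of $\mathbb C^h$ with $E\subseteq U+V$. For $a,b,c>0$, put $\kappa=\frac14(2ab+2ac+2bc-a^2-b^2-c^2)$. Then*
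$$ab\operatorname{tr}(\mathsf{AB})+ac\operatorname{tr}(\mathsf{AC})+bc\operatorname{tr}(\mathsf{BC})\ge\kappa\dim E. \tag{15}$$

*Proof.* Let $e=\dim E$. Write each vector of a basis of $E$ as the sum of a vector in $U$ and a vector in $V$. Replace $U$ and $V$ by the spans of these summands. This does not increase the left side $\Sigma$ of (15), because the product of two positive semidefinite matrices has nonnegative trace. We may thus assume that $u=\dim U\le e$ and $v=\dim V\le e$.

The Hermitian matrix $H=a\mathsf A+b\mathsf B+c\mathsf C$ has its image in $U+V$, so its rank is at most $u+v$. Put $m=(a+b+c)/2$. Summing $x^2\ge2mx-m^2$ over the nonzero eigenvalues $x$ of $H$ gives
$$a^2u+b^2v+c^2e+2\Sigma=\operatorname{tr}H^2\ge2m(au+bv+ce)-m^2(u+v).$$
Therefore
$$\begin{aligned}2\Sigma&\ge(2mc-c^2)e-(m-a)^2u-(m-b)^2v\\&\ge\big[m^2-(m-a)^2-(m-b)^2-(m-c)^2\big]e=2\kappa e.\qquad\blacksquare\end{aligned}$$

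## Appendix B: Proof of Theorem 4

The quantities in (13) depend only on the profile, so we may take $\mathbb F=\mathbb C$. If $R_1+R_2\ge N$, there is nothing to prove. Otherwise, fix $\mu>R_1/N$ and $\nu>R_2/N$ with $\mu+\nu<1$.

### A. Choice of the weights

Write $\mu=\sin^2\varphi$ and $\nu=\sin^2\psi$ with $\varphi,\psi>0$ and $\varphi+\psi<\pi/2$. Define the positive numbers
$$a=\sin2\psi,\qquad b=\sin2\varphi,\qquad c=\sin(2\varphi+2\psi).$$
They satisfy $ae^{2\mathrm i\varphi}+be^{-2\mathrm i\psi}-c=0$. Expanding the squared modulus of the left side shows that the constant of Lemma 3 is
$$\kappa=ab\cos^2(\varphi+\psi)+ac\,\mu+bc\,\nu>0. \tag{16}$$

Consider the real quadratic form
$$\Psi(x,y,z)=\lambda ab\,xy+ac\,xz+bc\,yz .$$
Put $\mathbf w_0=(\mu,\nu,1/N)$ and $\Psi_0=\Psi(\mathbf w_0)>0$. Let $L(x,y,z)=\gamma_1x+\gamma_2y+\gamma_3z$, where $(\gamma_1,\gamma_2,\gamma_3)=\frac12\nabla\Psi(\mathbf w_0)$. All the $\gamma_i$ are positive, and $L(\mathbf w_0)=\Psi_0$.

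The symmetric matrix of $\Psi$ has zero trace and positive determinant, so it has one positive and two negative eigenvalues. Hence $\Psi$ is negative definite on $\ker L$, which is the $\Psi$-orthogonal complement of $\mathbf w_0$. It follows that $L^2/\Psi_0-\Psi$ is positive semidefinite, and so is a sum of squares of real linear forms.

The square of a Hermitian matrix has nonnegative trace. Consequently, for all Hermitian matrices $H_1,H_2,H_3$ of the same size,
$$\lambda ab\operatorname{tr}(H_1H_2)+ac\operatorname{tr}(H_1H_3)+bc\operatorname{tr}(H_2H_3)\le\frac{\operatorname{tr}\big[(\gamma_1H_1+\gamma_2H_2+\gamma_3H_3)^2\big]}{\Psi_0}. \tag{17}$$

### B. Rescaling the scheme

Let $U_q,V_q\subseteq\mathbb C^{NF}$ be the row spaces of $\mathbf G_1(q)$ and $\mathbf G_2(q)$. Let $E_n$ be the $F$-dimensional coordinate subspace of file $n$. By (2), $E_d\subseteq U_{Q_1}+V_{Q_2}$ with probability one.

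Apply Lemma 2 to these subspaces, with weight $\gamma_1\Pr(Q_1=q)$ on $U_q$, weight $\gamma_2\Pr(Q_2=q)$ on $V_q$, and weight $\gamma_3/N$ on $E_n$. Let $\mathsf A,\mathsf B,\mathsf C$ be the random orthogonal projections onto the images of $U_{Q_1},V_{Q_2},E_d$ in $\mathbb C^h$. Their expectations satisfy
$$\gamma_1\bar{\mathsf A}+\gamma_2\bar{\mathsf B}+\gamma_3\bar{\mathsf C}=\tau I,\qquad 0\le\tau\le L\Big(\frac{R_1}N,\frac{R_2}N,\frac1N\Big)\le\Psi_0. \tag{18}$$
The images of $E_1,\dots,E_N$ span $\mathbb C^h$, and $d$ is uniform. Hence $\operatorname{tr}\bar{\mathsf C}\ge h/N$.

### C. Averaging

By the privacy constraint (1), $\mathsf C$ is independent of $\mathsf A$ and also of $\mathsf B$. Thus
$$\mathbb E\operatorname{tr}(\mathsf{AC})=\operatorname{tr}(\bar{\mathsf A}\bar{\mathsf C}),\qquad \mathbb E\operatorname{tr}(\mathsf{BC})=\operatorname{tr}(\bar{\mathsf B}\bar{\mathsf C}).$$
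The product of any two orthogonal projections has nonnegative trace, so the definition of $\lambda$ gives
$$\mathbb E\operatorname{tr}(\mathsf{AB})\le\lambda\operatorname{tr}(\bar{\mathsf A}\bar{\mathsf B}).$$

The inclusion $E_d\subseteq U_{Q_1}+V_{Q_2}$ is preserved by linear maps, so (15) holds with probability one. Taking its expectation and applying (17) and (18), we obtain
$$\frac{\kappa h}{N}\le\kappa\operatorname{tr}\bar{\mathsf C}\le\lambda ab\operatorname{tr}(\bar{\mathsf A}\bar{\mathsf B})+ac\operatorname{tr}(\bar{\mathsf A}\bar{\mathsf C})+bc\operatorname{tr}(\bar{\mathsf B}\bar{\mathsf C})\le\frac{h\tau^2}{\Psi_0}\le h\Psi_0 .$$
Hence $\kappa\le N\Psi_0=ab\,\lambda N\mu\nu+ac\,\mu+bc\,\nu$. Comparison with (16) gives
$$\cos^2(\varphi+\psi)\le\lambda N\mu\nu .$$
Since $\cos(\varphi+\psi)=\sqrt{(1-\mu)(1-\nu)}-\sqrt{\mu\nu}$, it follows that
$$(1-\mu)(1-\nu)\le\big(1+\sqrt{\lambda N}\big)^2\mu\nu .$$
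Letting $\mu\downarrow R_1/N$ and $\nu\downarrow R_2/N$ and rearranging yields (13). $\blacksquare$
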